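# The Gap to Capacity in Deterministic Identification over Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenberger, Ibrahim, Deppe and Ferrara proposed a hyperrectangle as the capacity region for deterministic identification over $K$-input multiple-access channels with injective average partial channels. We bound how fast its corner can be approached. To every finite channel without interchangeable input letters we attach an order $r\le K-1$, which counts the other senders whose inputs must be known to tell two letters of a sender apart. If all transition probabilities are positive, codes of length $n$ with a fixed error below $1/2$ stay at distance $\Omega(n^{-1/(r+2)})$ from the corner, and at a small distance $\epsilon$ the error exponent is $O(\epsilon^{r+2})$. Both bounds are attained up to constant factors if each sender's error is averaged over the messages of the other senders. Under that criterion, the capacity region of every finite channel is a hyperrectangle. Under maximal error this fails for the modulo-2 adder, but for every $K\ge2$ we construct an injective channel whose maximal-error gap is $n^{-1/(K+1)}$ up to a logarithmic factor. The general results allow average cost constraints that exceed the cost of the cheapest letter.

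## I. Introduction

In identification, the receiver does not have to recover a message. It only has to decide whether a message of its own choice was sent [2], [3]. For deterministic identification (DI) over a discrete memoryless channel, the capacity depends on which rows of the channel matrix are distinct, but not on how noisy they are [3]–[5]. The noise reappears in the speed at which capacity is approached, which has been studied for a single sender in [6], [7].

We consider DI over a multiple-access channel with $K$ senders ($K$-MAC), in the model of Rosenberger, Ibrahim, Deppe and Ferrara [1]. The receiver answers one question per sender. That work regards the other senders as the state of an arbitrarily varying channel, and it arrives at a hyperrectangle whenever the averaged partial channels are injective. If injectivity fails at the entropy-maximizing input distributions, it perturbs them and passes to the closure. This raises the question of what the perturbation costs, and whether other codes can avoid the cost.

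Here, we prove a lower bound on the error of arbitrary codes near the corner of the hyperrectangle. It applies to channels with positive transition probabilities and no interchangeable letters. Every interfering sender that has to be known contributes one factor of its own gap to the error exponent, and the sender under test contributes two.

We then show in two ways that the bound cannot be improved. For the *semi-average* error, which averages only over the other senders' messages, it is tight up to constants for every such channel. For the maximal error, it is tight up to logarithms for an explicit injective channel with any number $K\ge2$ of senders. On that channel, identifying the senders separately is polynomially slower than identifying their tuple.

The semi-average criterion also repairs the capacity theorem of [1], which does not hold for maximal error (Section IV-A), and extends it to non-injective channels. We do not determine the maximal-error capacity region of a general MAC.

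## II. Setup and preliminaries

A $K$-MAC is a memoryless channel $W(y|\mathbf x)$ with finite alphabets $\mathcal X_1,\dots,\mathcal X_K,\mathcal Y$. It is *positive* if all its entries are positive, and *injective* if all its rows are distinct. The subscript $-k$ omits the $k$-th component of a tuple.

Letters $a,a'\in\mathcal X_k$ are *interchangeable* if $W(\cdot|a,\mathbf x_{-k})=W(\cdot|a',\mathbf x_{-k})$ for all $\mathbf x_{-k}$. The channel is *reduced* if every input alphabet has at least two letters and no two of them are interchangeable.

Logarithms are natural. Unless stated otherwise, $c,C,\epsilon_0$ are positive constants that depend only on the channel and the cost constraints, and they may change from line to line.

### A. Deterministic identification codes

Sender $k$ has a cost function $\phi_k$ and a constraint $\Phi_k>\min_a\phi_k(a)$. A code consists of encoders $f_k:[M_k]\to\mathcal X_k^n$, whose codewords have average cost at most $\Phi_k$, and tests $g_k(\mathbf m',y^n)\in\{0,1\}$. Let

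$$e_k(\mathbf m'|\mathbf m)=\Pr\big(g_k(\mathbf m',Y^n)\ne \mathbb 1\{m'_k=m_k\}\ \big|\ \mathbf m\text{ is sent}\big).$$

These are the error probabilities bounded in the proofs of [1]. The *maximal error* and the *semi-average error* are

$$\max_{k,\mathbf m',\mathbf m}e_k(\mathbf m'|\mathbf m)\qquad\text{and}\qquad \max_{k,\mathbf m',m_k}\ \frac1{\prod_{j\ne k}M_j}\sum_{\mathbf m_{-k}}e_k(\mathbf m'|\mathbf m).$$

The second is at most the first. It is the analogue of the criterion of Bracher and Lapidoth for broadcast channels [8]. If it is below $1/2$, then every encoder is one-to-one.

Let $P_k$ maximize the entropy subject to $\mathbb E\phi_k\le\Phi_k$, and put $H_k=H(P_k)$. Then $P_k(a)\propto e^{-s_k\phi_k(a)}$ for some $s_k\ge0$, with $s_k=0$ unless the constraint is tight. Hence $P_k$ has full support, and every codeword satisfies

$$P_k^n(x)\ge e^{-nH_k}.\tag{1}$$

In particular, one-to-one encoders have $M_k\le e^{nH_k}$.

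A code has *gap* $\boldsymbol\epsilon$ if $\ln M_k\ge n(H_k-\epsilon_k)$ for all $k$. The infima of the two errors over such codes are $\lambda_{\max}(n,\boldsymbol\epsilon)$ and $\lambda_{\rm sa}(n,\boldsymbol\epsilon)$. A scalar $\epsilon$ means equal gaps. The infima of the scalar gaps that allow error $\lambda$ are $\epsilon_{\max}(n,\lambda)$ and $\epsilon_{\rm sa}(n,\lambda)$. The capacity region is the closure of the set of tuples $\mathbf R\ge0$ for which codes with $\ln M_k\ge nR_k$ have vanishing error.

### B. Revealing sets

Let $W$ be reduced. Fix $k$ and distinct $a,a'\in\mathcal X_k$, and put

$$\delta(y|\mathbf x_{-k})=W(y|a',\mathbf x_{-k})-W(y|a,\mathbf x_{-k}).$$

Let $X_j\sim P_j$ be independent. A set $U\subseteq[K]\setminus\{k\}$ is *revealing* if $\mathbb E[\delta(\cdot|\mathbf X_{-k})\mid\mathbf X_U]$ is not identically zero. The family $\mathcal U_k(a,a')$ of revealing sets contains $[K]\setminus\{k\}$. Define

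$$r=\max_{k,\,a\ne a'}\ \min_{U\in\mathcal U_k(a,a')}|U|,\qquad 
\Gamma(\boldsymbol\epsilon)=\min_{k,\,a\ne a'}\ \epsilon_k^2\max_{U\in\mathcal U_k(a,a')}\prod_{j\in U}\epsilon_j .$$

We call $r$ the *order*. For equal gaps $\epsilon\le1$ we have $\Gamma=\epsilon^{r+2}$. The order is zero exactly if all average partial channels are injective at $P_1,\dots,P_K$.

Let $\bar\delta(\mathbf Q)$ be the average of $\delta(\cdot|\mathbf x_{-k})$ under $\prod_{j\ne k}Q_j$. Substituting $Q_j=P_j+w_j$ gives

$$\bar\delta(\mathbf Q)=\sum_U\delta_U(\mathbf w),\qquad \delta_U(\mathbf w)=\sum_{\mathbf x_{-k}}\delta(\cdot|\mathbf x_{-k})\prod_{j\in U}w_j(x_j)\prod_{j\notin U\cup\{k\}}P_j(x_j).\tag{2}$$

If $U$ is not revealing, then $\delta_U=0$. If $U$ is a minimal revealing set, then $\delta_U\ne0$, as one sees by taking point masses $Q_j$ for $j\in U$ and $Q_j=P_j$ otherwise.

### C. Previous results

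Colomer, Deppe, Boche and Winter [6] give packing and covering bounds on the rate–reliability tradeoff of DI. Liu, Yao, Yan, Ma and Hu [7] bound the gap to capacity of the binary symmetric channel. Both works concern one sender. For the MAC, [1] asserts a positive error exponent without estimating it. We know of no earlier bound on the gap that accounts for interference.

We use Pinsker's inequality and the following standard facts.

- A sum of $m$ independent variables in $[0,1]$, or of $m$ samples drawn without replacement from values in $[0,1]$, deviates from its mean by at least $s$ with probability at most $2e^{-2s^2/m}$ (Hoeffding [9]).
- Over $q$ letters, the class of an $n$-type $Q$ has at least $(n+1)^{-q}e^{nH(Q)}$ elements.
- A Hamming ball of radius $sn\le n/2$ has at most $e^{n(h(s)+s\ln q)}$ elements, where $h$ is the binary entropy.

## III. Results

### A. Maximal error criterion

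**Theorem 1.** *Let $W$ be positive and reduced, and let $\boldsymbol\epsilon\in[1/n,\epsilon_0]^K$. If a code of length $n$ and gap $\boldsymbol\epsilon$ has maximal error, or even only semi-average error, at most $\lambda<1/2$, then*

$$(1-2\lambda)^2\ln\frac1\lambda\le C\,n\,\Gamma(\boldsymbol\epsilon).$$

The proof is in Section V. Some assumption on the noise is necessary, since the channel $Y=(X_1,\dots,X_K)$ without costs has zero error at zero gap.

The largest possible order, $r=K-1$, gives a bound that is essentially attained under maximal error.

**Theorem 2.** *For every $K\ge2$, the binary-input channel of Section IV-C, without cost constraints, is positive and injective and has order $K-1$. For $0<\epsilon\le\epsilon_0$ it satisfies*

$$\lambda_{\max}(n,\epsilon)\le C\exp\Big(-c\,n\Big(\frac{\epsilon}{\ln(1/\epsilon)}\Big)^{K+1}\Big).$$

*Its maximal-error capacity region is therefore $[0,\ln2]^K$. For fixed $\lambda\in(0,1/2)$ and large $n$,*

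$$c_\lambda\, n^{-1/(K+1)}\le\epsilon_{\max}(n,\lambda)\le C_\lambda\, n^{-1/(K+1)}\ln n .$$

The error bound is proved in Section VII. The remaining claims follow from it, from Theorem 1 and from Section IV-C.

### B. Semi-average error criterion

We begin with codes of prescribed types. For input distributions $Q_1,\dots,Q_K$, let $V_k$ be the channel of sender $k$ averaged over $\prod_{j\ne k}Q_j$, and put

$$\kappa_k=\min_{a\ne a'}\|V_k(\cdot|a)-V_k(\cdot|a')\|_1 .$$

**Proposition 1.** *Suppose all input alphabets have at least two letters. For every $p_0>0$ there are $n_0,\tau_0,c,C>0$ with the following property. Let $n\ge n_0$, let $Q_k$ be $n$-types with all entries at least $p_0$, and let $\tau_k\in[n^{-1/2},\tau_0]$. Then there is a code whose $k$-th codebook has type $Q_k$ and size at least $e^{n(H(Q_k)-C\tau_k)}$, and whose semi-average error is at most $C\exp(-cn\min_k\tau_k^2\kappa_k^2)$.*

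The proof is in Section VI. It yields a counterpart to Theorem 1 that does not need positivity.

**Theorem 3.** *If $W$ is reduced and $\boldsymbol\epsilon\in(0,\epsilon_0]^K$, then $\lambda_{\rm sa}(n,\boldsymbol\epsilon)\le Ce^{-cn\Gamma(\boldsymbol\epsilon)}$.*

*Proof.* Let $p_0=\frac13\min_{j,b}P_j(b)$, $\beta_j=\eta\sqrt{\epsilon_j}$ and $\tau_j=\eta\epsilon_j$, where $\eta\le p_0$ is a small constant fixed below. We may assume that $n\Gamma$ exceeds a large constant $A$, chosen after $\eta$, since otherwise the claim is trivial. Then $n\epsilon_j^2\ge A$ for all $j$.

We first find vectors $v_j$ with $\sum_bv_j(b)=0$ and $\|v_j\|_\infty\le1$ such that, for both signs and all $k,a,a'$,

$$\big\|\bar\delta\big((P_j\pm\beta_jv_j)_{j\ne k}\big)\big\|_1\ge c\max_{U\in\mathcal U_k(a,a')}\prod_{j\in U}\beta_j .\tag{3}$$

The maximum is attained at a minimal revealing set. Different sets $U$ contribute different monomials to (2). So some component of $\bar\delta$ is a polynomial in $\mathbf v$, of degree below $K$, whose coefficient vector has norm at least a constant times that maximum.

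Draw $\mathbf v$ uniformly. A nonzero polynomial vanishes with probability zero. By compactness, $\Pr(|f(\mathbf v)|<s)\to0$ as $s\to0$, uniformly over polynomials $f$ of degree below $K$ and norm one. A union bound over the signs and the triples $(k,a,a')$ proves (3).

Split the block into halves of lengths $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Choose types $Q_j^\pm$ for the two halves within $O(1/n)$ of $P_j\pm\beta_jv_j$. The perturbations cancel in the total cost up to $O(1)$. Moving boundedly many symbols to a cheapest letter therefore enforces the constraint. The maximum in (3) is at least $\eta^K\sqrt{A/n}$, so rounding preserves (3) for large $A$.

Apply Proposition 1 to each half. Use pairs of messages, and accept if both halves accept. By (3), $\tau_k^2\kappa_k^2\ge c\Gamma$ for every $k$, which gives the error bound. The first-order changes of the entropy cancel, so

$$\ln M_k\ge n\big(H_k-C\eta^2\epsilon_k-C\eta\epsilon_k\big)-C .$$

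For small $\eta$ and large $A$, the code has gap $\boldsymbol\epsilon$. ∎

**Corollary 1.**

1. *For every finite MAC, keep one cheapest letter from each class of interchangeable letters, and let $H_k^\star$ be the maximal entropy of the remaining alphabet under the cost constraint. The semi-average capacity region is $\prod_k[0,H_k^\star]$.*
2. *If $W$ is positive and reduced, then $\epsilon_{\rm sa}(n,\lambda)=\Theta(n^{-1/(r+2)})$ for every fixed $\lambda\in(0,1/2)$.*
3. *If $W$ is positive and reduced, $\boldsymbol\epsilon\in(0,\epsilon_0]^K$ and $n\Gamma(\boldsymbol\epsilon)\ge C$, then $-\ln\lambda_{\rm sa}(n,\boldsymbol\epsilon)=\Theta(n\Gamma(\boldsymbol\epsilon))$.*

*Proof.* Replacing each letter by its representative preserves all output distributions and does not increase the cost. A sender left with one letter has rate zero and can be removed. Part 1 then follows from (1) and Theorem 3. Parts 2 and 3 combine Theorems 1 and 3. ∎

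## IV. Examples

Throughout this section, $0<p<1/2$.

### A. Noisy modulo-2 adder

Let $Y=X_1\oplus\dots\oplus X_K\oplus Z$ with $Z\sim\mathrm{Bern}(p)$ and no costs. A single unknown uniform input makes $Y$ uniform. So the only revealing set consists of all other senders, and

$$\Gamma(\boldsymbol\epsilon)=\Big(\min_k\epsilon_k\Big)\prod_j\epsilon_j .$$

The semi-average region is $[0,\ln2]^K$, and the gap is $\Theta(n^{-1/(K+1)})$. If all but $K_0<K$ senders have a Hamming weight constraint in $(0,1/2)$, their $P_j$ are biased and the order drops to $K_0$.

For $K=2$ and no costs, [1, Section IV-B] claims the full square under maximal error. This cannot hold. If two message tuples have the same codeword sum, they produce the same output distribution, while some test must accept one and reject the other. A maximal error below $1/2$ thus forces $\prod_kM_k\le2^n$.

### B. Noisy binary multiplier

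Let $Y=X_1X_2\oplus Z$ with $Z\sim\mathrm{Bern}(p)$. Both average partial channels are injective, with or without positive Hamming weight constraints. Hence $r=0$, and the semi-average gap is $\Theta(n^{-1/2})$.

### C. An adder with leaking inputs

Let $K\ge2$, and write the inputs as $\pm1$. The output is a pair $(I,B)$, where $I$ is uniform on $[K]$ and

$$B=\begin{cases}Z\,X_1X_2\cdots X_K,& I=1,\\ Z\,X_I,& I\ge2.\end{cases}$$

Here $Z=\pm1$ with $\Pr(Z=-1)=p$, and $I,Z$ are independent of each other and of the inputs. The bounded statistics

$$T_k=\frac{K}{1-2p}\,\mathbb 1\{I=k\}\,B\tag{4}$$

have means $x_1\cdots x_K$ for $k=1$ and $x_k$ for $k\ge2$. These means determine $\mathbf x$, so the channel is injective. It is also positive. The only revealing set for sender 1 is $\{2,\dots,K\}$, so $r=K-1$.

Suppose the receiver asked only whether the whole tuple is $\mathbf m'$. Give each sender a greedy code of minimum distance $d$, and let $z_{k,i}$ be the mean of $T_{k,i}$ under $\mathbf m'$. The statistic $\sum_{k,i}z_{k,i}T_{k,i}$ has mean $Kn$ under $\mathbf m'$ and at most $Kn-2d$ under every other tuple. By Hoeffding's inequality, $d=C_\lambda\sqrt n$ suffices for maximal error $\lambda$. Joint identification thus has gap $O(n^{-1/2}\ln n)$, whereas separate identification needs gap $\Omega(n^{-1/(K+1)})$.

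## V. Proof of Theorem 1

We interpolate between one codeword and a random nearby codeword. Along this path, the channel noise and the other senders' codewords keep the acceptance probability from changing quickly.

### A. Two lemmas

The first lemma is a form of the area theorem for extrinsic information [10].

**Lemma 1.** *Let $Z$ be a random word of length $n$, and let $Q=\prod_iQ_i$ be a product distribution. Obtain $O$ from $Z$ by erasing each letter independently with probability $\gamma$. Then*

$$\sum_i\mathbb E\,\|P_{Z_i|O_{-i}}-Q_i\|_1^2\le\frac2\gamma\,D(P_Z\|Q).$$

*Proof.* Fix the set $S$ of unerased positions. Divergence from a product distribution is superadditive, so the chain rule gives

$$\sum_{i\notin S}\mathbb E\,D(P_{Z_i|Z_S}\|Q_i)\le \mathbb E\,D(P_{Z_{S^c}|Z_S}\|Q_{S^c})\le D(P_Z\|Q).$$

Average over $S$. The event $i\notin S$ has probability $\gamma$ and is independent of $(Z,O_{-i})$. Pinsker's inequality finishes the proof. ∎

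Let $N$ be the channel that replaces a letter by a uniform letter with probability $\gamma$. Write $w^{i\to b}$ for the word $w$ with its $i$-th letter set to $b$. The second lemma is a discrete relative of the gradient bounds of Bakry and Ledoux [11].

**Lemma 2.** *Let $\emptyset\ne\mathcal D\subseteq\mathcal Y^n$, $L(w)=\sqrt{-\ln N^n(\mathcal D|w)}$ and $B=|\mathcal Y|/\gamma$. For every $w\in\mathcal Y^n$,*

$$\sum_i\max_b|L(w^{i\to b})-L(w)|^2\le2B^4 .$$

*Proof.* If $L(w)=0$, then $\mathcal D=\mathcal Y^n$ and $L\equiv0$. Otherwise, let $\rho=N^n(\cdot|w)$, and let $\rho'$ be $\rho$ conditioned on $\mathcal D$. Since $D(\rho'\|\rho)=L(w)^2$, the marginals satisfy $\sum_i\|\rho_i'-\rho_i\|_1^2\le2L(w)^2$. Moreover,

$$\frac{N^n(\mathcal D|w^{i\to b})}{N^n(\mathcal D|w)}=\sum_y\rho_i'(y)\frac{N(y|b)}{N(y|w_i)} .$$

The ratios on the right lie in $[1/B,B]$, and the sum equals $1$ if $\rho_i'$ is replaced by $\rho_i$. Hence $|L(w^{i\to b})^2-L(w)^2|\le B^2\|\rho'_i-\rho_i\|_1$. Divide by $L(w)$, square and sum. ∎

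### B. Splitting the noise

Relabel the senders so that the minimum in $\Gamma$ is attained at $k=1$ and letters $a,a'$. Write $\mathcal U=\mathcal U_1(a,a')$. For a small constant $\gamma\le1/2$, the channel $W$ is the following cascade.

1. The letter of sender 1 passes through $N$, which gives $Z$.
2. Each of $Z,X_2,\dots,X_K$ is erased independently with probability $\gamma$, which gives $O_1,\dots,O_K$.
3. If nothing was erased, $\tilde Y$ is drawn from a channel $W'(\cdot|O_1,\dots,O_K)$. Otherwise $\tilde Y$ is uniform.
4. $\tilde Y$ passes through $N$, which gives $Y$.

Indeed, $W'\mapsto W$ is an affine map on the matrices with unit row sums, and it tends to the identity as $\gamma\to0$. For small $\gamma$ it is invertible, and the preimage of the positive matrix $W$ is positive. Replacing $a$ by $a'$ changes the law of $\tilde Y$ by $\delta/(1-\gamma)$.

Let senders $j\ge2$ transmit independent uniform codewords $X_j$. By (1), $D(P_{X_j}\|P_j^n)\le n\epsilon_j$. Let $Q_{j,i}$ be the conditional law of $X_{j,i}$ given $O_{j,-i}$. By Lemma 1 and Markov's inequality, there is a set $G$ of at least $n/2$ positions such that

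$$\mathbb E\|Q_{j,i}-P_j\|_1^2\le4K\epsilon_j/\gamma\qquad(i\in G,\ j\ge2).$$

By (2), $\|\bar\delta(\mathbf Q)\|_1\le2\sum_{U\in\mathcal U}\prod_{j\in U}\|Q_j-P_j\|_1$. The senders are independent, so

$$\mathbb E\|\bar\delta(Q_{2,i},\dots,Q_{K,i})\|_1^2\le C\max_{U\in\mathcal U}\prod_{j\in U}\epsilon_j\qquad(i\in G).\tag{5}$$

### C. A codeword and its neighbors

Let $p_1=\min\{P_1(a),P_1(a')\}$ and $t=4\epsilon_1/p_1$, so that $t\le1$ for small $\epsilon_0$. Let $T$ contain each element of $G$ independently with probability $t$. Call two words *$T$-equivalent* if they differ only by exchanges of $a$ and $a'$ at positions in $T$.

The largest $P_1^n$-probabilities of the equivalence classes sum to $(1-p_1)^{|T|}$. By (1), the fraction of sender 1's codewords that are equivalent to no other codeword is at most $e^{n\epsilon_1}(1-p_1)^{|T|}$. The expectation of this bound is at most

$$e^{n\epsilon_1-p_1tn/2}=e^{-n\epsilon_1}\le e^{-1}.$$

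Hence some codeword $x$ is $T$-equivalent to another codeword with probability at least $1/2$. Fix this $x$. Let $X'$ be the first such other codeword if there is one, and let $X'=x$ otherwise. Put $\Delta=\{i:X'_i\ne x_i\}\subseteq T$.

For $\theta\in[0,1]$, let sender 1 transmit at each position, independently, $X'_i$ with probability $\theta$ and $x_i$ otherwise. Put $\pi_i=\Pr_\theta(i\in\Delta\mid O_{1,-i})$. We claim that

$$\sum_i\mathbb E_\theta\,\pi_i^2\le Cn\epsilon_1^2 .\tag{6}$$

The observation at parameter $\theta$ can be simulated from the one at parameter $1$: replace each letter, with probability $1-\theta$, by a fresh observation of $x_i$. By Jensen's inequality, it suffices to treat $\theta=1$.

Let $Q=N^n(\cdot|x)$, and let $(X'',T'')$ be an independent copy of $(X',T)$. The second-moment computation for mixtures [12] gives

$$D(P_Z\|Q)\le\ln\sum_z\frac{P_Z(z)^2}{Q(z)}=\ln\mathbb E\prod_i\sum_b\frac{N(b|X'_i)N(b|X''_i)}{N(b|x_i)} .$$

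The $i$-th factor equals $1$ unless $i\in T\cap T''$, and it is always at most $|\mathcal X_1|/\gamma$. Thus $D(P_Z\|Q)\le nt^2|\mathcal X_1|/\gamma$. Since $\|P_{Z_i|O_{1,-i}}-Q_i\|_1=2(1-\gamma)\pi_i\ge\pi_i$, Lemma 1 proves (6).

### D. Interpolation

Fix a query $\mathbf m'$ with $f_1(m'_1)=x$, and let $\mathcal D$ be the set on which $g_1(\mathbf m',\cdot)$ accepts. It is nonempty because $\lambda<1/2$. Take $L$ from Lemma 2, and let $\Psi=\zeta\circ L$ for a 1-Lipschitz function $\zeta$.

Let $\omega_i$ be the oscillation of $\Psi(\tilde Y^{i\to y})$ over $y$. It depends only on $\tilde Y_{-i}$, and Lemma 2 gives $\sum_i\omega_i^2\le C$ pointwise.

Put $\psi(\theta)=\mathbb E_\theta\Psi(\tilde Y)$ and $S_i=(X_{2,i},\dots,X_{K,i})$. Given $X'$ and the other codewords, the letters $\tilde Y_i$ are independent, and their laws are affine in $\theta$. Therefore

$$\psi'(\theta)=\frac1{1-\gamma}\sum_{i\in G}\sigma_i\,\mathbb E_\theta\Big[\mathbb 1\{i\in\Delta\}\sum_y\delta(y|S_i)\,\Psi(\tilde Y^{i\to y})\Big],$$

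where $\sigma_i=1$ if $x_i=a$ and $\sigma_i=-1$ otherwise.

In the $i$-th term, condition on $O_{1,-i},\dots,O_{K,-i}$ and $\tilde Y_{-i}$. The word $\tilde Y_{-i}$ is generated from these observations by independent noise, and the senders remain conditionally independent. So the conditional mean of $\mathbb 1\{i\in\Delta\}\delta(\cdot|S_i)$ is $\pi_i\bar\delta_i$, where $\bar\delta_i=\bar\delta(Q_{2,i},\dots,Q_{K,i})$.

The entries of $\bar\delta_i$ sum to zero, and $\pi_i$ is independent of $\bar\delta_i$. By Cauchy–Schwarz, (5) and (6),

$$|\psi'(\theta)|^2\le4\Big(\sum_{i\in G}\mathbb E_\theta\,\omega_i\pi_i\|\bar\delta_i\|_1\Big)^2\le C\sum_{i\in G}\mathbb E_\theta\pi_i^2\cdot\mathbb E\|\bar\delta_i\|_1^2\le Cn\Gamma .\tag{7}$$

### E. Error analysis

Let $\mathbb E_{\rm true}$ refer to sending $x$, and $\mathbb E_{\rm false}$ to sending $X'$ conditioned on $X'\ne x$. Since $\Pr(X'\ne x)\ge1/2$, integrating (7) gives

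$$(\mathbb E_{\rm false}\Psi-\mathbb E_{\rm true}\Psi)^2\le Cn\Gamma .\tag{8}$$

The conditional acceptance probability $F=e^{-L(\tilde Y)^2}$ satisfies $\mathbb E_{\rm true}F\ge1-\lambda$ and $\mathbb E_{\rm false}F\le\lambda$. With $\zeta(u)=e^{-u^2}$, (8) gives $(1-2\lambda)^2\le Cn\Gamma$. This proves the theorem for $\lambda>e^{-6}$.

For $\lambda\le e^{-6}$, take $\zeta(u)=\min\{u,u_0\}$ with $u_0^2=\ln\frac1{4\lambda}$. Markov's inequality gives $\Pr_{\rm false}(F\ge4\lambda)\le1/4$ and $\Pr_{\rm true}(F\le1/2)\le2\lambda$. Hence

$$\mathbb E_{\rm false}\Psi\ge\tfrac34u_0,\qquad \mathbb E_{\rm true}\Psi\le1+\tfrac18u_0 .$$

As $u_0\ge2$, the difference is at least $u_0/8$. As $u_0^2\ge\frac12\ln\frac1\lambda$, (8) completes the proof. ∎

## VI. Proof of Proposition 1

### A. Code construction

A minimum-distance code would lose a logarithmic factor. We use instead the random padded partitions of [13], applied at all scales as by Mendel and Naor [14]. Layered DI codes also appear in [15] for Gaussian channels.

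**Lemma 3.** *Let $Q$ and $\tau$ be as in Proposition 1, on an alphabet $\mathcal X$ of size $q$. There are a codebook $\mathcal C$ of type $Q$ with $|\mathcal C|\ge e^{n(H(Q)-C\tau)}$, an integer $J\le C\ln n$, and words $u_j(x)$ for $x\in\mathcal C$ and $0\le j<J$, with the following properties.*

1. *The Hamming distance satisfies $d(x,u_j(x))\le8^{-j}n$.*
2. *For distinct $x,x'\in\mathcal C$ there is a $j$ such that $x$ and $x'$ have the same joint type with $u_j(x)$, and $d(x,x')>2^{-j-1}\tau n$.*
3. *For a uniform codeword $X$, all nonempty $T\subseteq[n]$, all letters $b$ and all $s\ge0$,*
$$\Pr\big(\,\big|\#\{i\in T:X_i=b\}-|T|Q(b)\big|\ge s\big)\le4e^{-2s^2/|T|}+e^{-cn}.$$

*Proof.* Let $\mathcal T$ be the type class and $\mathcal B(x,s)$ the Hamming ball. Put $h_0=h(p_0)$, so that $H(Q)\ge h_0$. Fix $\alpha\le1$ so small that balls of radius $\alpha n$ have at most $e^{nh_0/8}$ elements. Put

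$$\rho_j=\alpha8^{-j}n,\qquad d_j=2^{-j}\tau n,$$

and let $J$ be the largest integer with $d_J\le\rho_J/2$. For small $\tau_0$ we have $1\le J\le C\ln n$ and $\rho_J\le C\tau^{3/2}n$.

For each $j=0,\dots,J$, give all words of $\mathcal X^n$ independent uniform $j$-labels in $[0,1]$. Let $u_0(x)$ be one fixed constant word. For $j\ge1$, let $u_j(x)$ be the word with the smallest $j$-label in $\mathcal B(x,\rho_j)$.

Call $x$ *padded* at level $j\ge1$ if the smallest $j$-label in $\mathcal B(x,\rho_j+d_j)$ lies in $\mathcal B(x,\rho_j-d_j)$. In that case $u_j(x')=u_j(x)$ whenever $d(x,x')\le d_j$.

Increasing an integer radius from $s$ to $s+1$ multiplies the volume of a ball by at most $1+qn/(s+1)$. So $x$ is padded with probability at least $(1+2qn/\rho_j)^{-2d_j-1}$. Let $R_j$ be a most likely joint type of $(x,u_j(x))$ given this event. By permutation symmetry, one choice serves all $x\in\mathcal T$.

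Keep $x\in\mathcal T$ if it is padded with joint type $R_j$ at every level $j\ge1$, and if it has the smallest $0$-label in $\mathcal B(x,2\rho_J)$. Every word of $\mathcal T$ is kept with the same probability $\varrho$. The levels are independent and $\tau n\ge\sqrt n$, so

$$\ln\frac1\varrho\le C\sum_{j=1}^J\big(j(d_j+1)+\ln n\big)+\ln|\mathcal B(x,2\rho_J)|\le C\tau n .$$

Property 1 is immediate. Distinct kept words are more than $2\rho_J$ apart, so their words $u_J$ differ. Hence there is a $j<J$ with $u_j(x)=u_j(x')$ and $u_{j+1}(x)\ne u_{j+1}(x')$. Their joint types with $u_j(x)$ agree, and padding gives $d(x,x')>d_{j+1}$. This is property 2.

Whether $x$ is kept depends only on the labels in $\mathcal B(x,2\rho_1)$. Greedily partition $\mathcal T$ into at most $e^{nh_0/8}$ classes whose members are more than $4\rho_1$ apart. Within each class, the decisions are independent.

Property 3 involves at most $2^nq(n+2)$ events $A\subseteq\mathcal T$, including $\mathcal T$ itself. Apply Hoeffding's inequality to each class and each event, with deviation $n\sqrt{|\mathcal T|}$. Each fails with probability at most $2e^{-2n^2}$. So for large $n$, some choice of labels satisfies, for all these events,

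$$\big|\,|\mathcal C\cap A|-\varrho|A|\,\big|\le e^{nh_0/8}\,n\sqrt{|\mathcal T|}\le\tfrac12e^{-nh_0/8}\varrho|\mathcal T| .$$

The last step takes $\tau_0$ so small that $\varrho\ge e^{-nh_0/8}$. It follows that $|\mathcal C|\ge\varrho|\mathcal T|/2$ and $\Pr(X\in A)\le2|A|/|\mathcal T|+e^{-nh_0/8}$. Hoeffding's inequality for sampling without replacement bounds $|A|/|\mathcal T|$ and gives property 3. ∎

*Encoding.* Each sender uses a codebook from Lemma 3.

*Identification.* Fix a sender, omit its index, and write $V_a=V(\cdot|a)$. We may assume $E:=n\tau^2\kappa^2\ge1$, since otherwise the claimed error bound is trivial. For the query $x$, define

$$T_{j,b,a}=\{i:u_j(x)_i=b,\ x_i=a\},\qquad s_j=\frac{\kappa\,2^{-j}\tau n}{8q^3}.$$

If $a\ne b$, then $|T_{j,b,a}|\le8^{-j}n$. Let $\mathbb 1_y$ denote the point mass at $y$. The receiver accepts if

$$\Big\|\sum_{i\in T_{j,b,a}}(\mathbb 1_{Y_i}-V_a)\Big\|_1\le s_j\qquad\text{for all }j<J\text{ and all }a\ne b .$$

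### B. Error analysis

Let this sender transmit $x'$, while the others transmit independent uniform codewords. For every $T$ with $|T|\le8^{-j}n$,

$$\Pr\Big(\Big\|\sum_{i\in T}(\mathbb 1_{Y_i}-V_{x'_i})\Big\|_1>s_j\Big)\le C\big(e^{-c2^jE}+e^{-cn}\big).\tag{9}$$

To see this, split $T$ by the letter $x'_i$. Reveal the other codewords one at a time, and split each current part by the new sender's letter. That codeword is independent of the current parts, so property 3 applies. Finally, apply Hoeffding's inequality to the channel noise on each part.

There are boundedly many counts in this process. If each is within a small constant multiple of $s_j$ of its nominal value, the norm in (9) is at most $s_j$. Since $s_j^2/(8^{-j}n)\ge c2^jE$, (9) follows.

*Missed identification.* If $x'=x$, summing (9) over $j,b,a$ gives an error of at most $Ce^{-cE}$.

*False identification.* If $x'\ne x$, take $j$ from property 2. Let $n_b(a,a')$ count the positions of $T_{j,b,a}$ at which $x'_i=a'$, and put

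$$D_{b,a}=\sum_{a'}n_b(a,a')(V_{a'}-V_a).$$

Each matrix $n_b$ has the same row sums as column sums. In particular, $\sum_aD_{b,a}=0$.

Let $G(v)=\sum_{a''}\|v-V_{a''}\|_1$ and $\varphi_a=\sum_{a''\ne a}\operatorname{sign}(V_a-V_{a''})$, with signs taken componentwise. Convexity of the terms with $a''\ne a$ gives

$$G(V_{a'})-G(V_a)\ge\langle\varphi_a,V_{a'}-V_a\rangle+\|V_{a'}-V_a\|_1 .$$

Multiply by $n_b(a,a')$ and sum. The left side vanishes, and $\|\varphi_a\|_\infty\le q$. Hence

$$\kappa\,d(x,x')\le q\sum_{b,a}\|D_{b,a}\|_1\le2q\sum_{a\ne b}\|D_{b,a}\|_1 .$$

By property 2, some $a\ne b$ has $\|D_{b,a}\|_1>2s_j$. Acceptance then implies the event in (9) for $T=T_{j,b,a}$, which has probability at most $Ce^{-cE}$. ∎

## VII. Proof of Theorem 2

Under maximal error, the interference cannot be averaged out. Instead, we estimate each interfering symbol from other positions, using an array with disjoint recovery sets as in [16].

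### A. Code construction

Let $\ell$ be the smallest even integer above $C_1\epsilon^{-1}\ln(1/\epsilon)$, and put $L=\ell^{K-1}$. We may assume $n\ge\ell^{K+1}$, since otherwise the bound is trivial. Arrange $n'=mL$ positions, where $m=\lfloor n/L\rfloor$, into $m$ arrays of side $\ell$ with axes $2,\dots,K$. The other positions carry fixed letters. Let $\Lambda_k(i)$ be the line through position $i$ along axis $k$.

*Encoding.* Sender $k\ge2$ uses only words that sum to zero on every line along axis $k$. There are at least $2^{n'}(\ell+1)^{-n'/\ell}$ such words. Sender 1 may use any word. Each sender greedily selects a codebook of minimum distance greater than $n'/\ell$. The gap is at most $C\ell^{-1}\ln\ell$, which is below $\epsilon$ for a suitable $C_1$ and small $\epsilon_0$.

*Identification.* Let $\mathbf x$ be the query and $\mathbf x'$ the transmitted tuple, and use the statistics (4). For $k\ge2$, accept if $\sum_ix_{k,i}T_{k,i}\ge n'-n'/\ell$. By Hoeffding's inequality, both errors are at most $2e^{-cn/\ell^2}$.

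For sender 1, define

$$\hat X_i=T_{1,i}\prod_{k=2}^K\Big(-\sum_{j\in\Lambda_k(i)\setminus\{i\}}T_{k,j}\Big).$$

The $K$ factors use disjoint positions, and the $k$-th has mean $x'_{k,i}$ for $k\ge2$. Thus $\mathbb E\hat X_i=x'_{1,i}$, whatever the other senders transmit.

For each array, put $\xi=1-L^{-1}\sum_ix_{1,i}\hat X_i$, summing over that array. Then $\mathbb E\xi=2u$, where $u$ is the fraction of its positions with $x_{1,i}\ne x'_{1,i}$. We show below that

$$\mathbb E\xi^2\le C_2(1+\ell u).\tag{10}$$

Let $\varphi(z)=\operatorname{sign}(z)\ln(1+|z|+z^2/2)$ be Catoni's influence function [17], and let $\alpha=1/(2C_2\ell)$. The receiver accepts if $S=\sum_{\rm arrays}\varphi(\alpha\xi)$ is at most $m\alpha/(2\ell)$.

### B. Error analysis

*Second moment.* Write each $T_{k,j}$ as its mean plus a bounded centered variable $N_{k,j}$. Then

$$\hat X_i=\big(x'_{1,i}\cdots x'_{K,i}+N_{1,i}\big)\prod_{k=2}^K\Big(x'_{k,i}-\sum_{j\in\Lambda_k(i)\setminus\{i\}}N_{k,j}\Big).$$

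Expand $\sum_ix_{1,i}\hat X_i$, and group the terms by the set $A\subseteq[K]$ of factors that contribute noise. The set $A=\emptyset$ gives the mean. Every other group is a combination of monomials $\prod_{k\in A}N_{k,j_k}$ in distinct positions.

Monomials on different sets of positions are orthogonal, and each set supports at most $K!$ monomials of a group. So the second moment of a group is at most $C$ times the sum of its squared coefficients.

If $1\in A$ or $|A|\ge2$, a monomial determines $i$, because two lines along different axes meet at most once. Such a group has at most $L\ell^{K-1}=L^2$ coefficients, each equal to $\pm1$.

If $A=\{k\}$ with $k\ge2$, the coefficient of $N_{k,j}$ is

$$-\sum_{i\in\Lambda_k(j)\setminus\{j\}}x_{1,i}x'_{1,i}x'_{k,i}.$$

The word $x'_k$ sums to zero on this line. So the coefficient is at most $1+2d_\Lambda$ in absolute value, where $d_\Lambda\le\ell$ counts the differences between $x_1$ and $x_1'$ on the line. The squares sum to at most $2L+8\ell^2uL$. Dividing by $L^2$ and using $L\ge\ell$ proves (10).

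*Missed identification.* The arrays are independent, and $e^{\pm\varphi(z)}\le1\pm z+z^2/2$. If $x_1'=x_1$, then $u=0$ in every array, so

$$\mathbb Ee^S\le e^{m\alpha^2C_2/2}=e^{m\alpha/(4\ell)}.$$

By Markov's inequality, the error is at most $e^{-m\alpha/(4\ell)}$.

*False identification.* If $x'_1\ne x_1$, the average $\bar u$ of $u$ over the arrays exceeds $1/\ell$. Hence

$$\mathbb Ee^{-S}\le\exp\Big(m\alpha\Big(-2\bar u+\frac{1+\ell\bar u}{4\ell}\Big)\Big)\le e^{-3m\alpha/(2\ell)},$$

and the error is at most $e^{-m\alpha/\ell}$.

All these bounds hold for every transmitted tuple, and $m\alpha/\ell\ge cn/\ell^{K+1}$. ∎

## VIII. Conclusions

For positive reduced MACs, we proved that the error exponent near the corner of the hyperrectangle is at most of order $\Gamma(\boldsymbol\epsilon)$, and that this order is attained under the semi-average criterion. Perturbing the input distributions, as in [1], is therefore optimal up to constants under that criterion. Under maximal error, the gap $n^{-1/(K+1)}$ occurs, up to a logarithm, on an injective channel whose capacity region is the full cube.

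The leading constants and the logarithm in Theorem 2 are not determined here. Nor do we decide whether every injective MAC attains the hyperrectangle under maximal error.
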